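\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{hypo}{A}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\re}{\operatorname{Re}}

\title{Adaptive estimation of the drift of a jump diffusion\\ down to the resolution limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary jump diffusion is sampled $n$ times with a step $\Delta$, where $\Delta\to0$ and $n\Delta\to\infty$. The known oracle inequalities for its drift contain a remainder of order at least $\Delta$. We construct an adaptive estimator whose remainder is $(\Delta\ln(1/\Delta))^{\alpha}$ when the drift has regularity $\alpha\ge1$. The diffusion and jump coefficients are only Lipschitz, and the L\'evy measure only needs a moment of order $6\alpha-4$. We also prove a minimax lower bound of order $(\Delta/\ln n)^{\alpha}$. The minimax risk is therefore $(n\Delta)^{-2\alpha/(2\alpha+1)}+\Delta^{\alpha}$, up to logarithmic factors in the second term.
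\end{abstract}

\section{Introduction}

Let $(X_t)$ be a stationary solution of
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t^-})\,dL_t,
\end{equation}
where $W$ is a Brownian motion and $L$ is an independent centred L\'evy process with L\'evy measure $\nu$ and no Gaussian part. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, with $\Delta\to0$ and $T=n\Delta\to\infty$. We want to recover $b$ on $A=[0,1)$ when $\sigma$, $\xi$ and $\nu$ are unknown.

For continuous diffusions, this problem is treated by \citet{Ho} and \citet{CGR}, and by \citet{GHR} when $\Delta$ is fixed. For the model \eqref{sde}, \citet{Sch} bounds the risk of a penalised least-squares estimator by a multiple of
\begin{equation}\label{old}
\inf_m\Big(\|b-b_m\|_{L^2(A)}^2+\frac{D_m}{T}\Big)+\Delta+\frac1T,
\end{equation}
where $b_m$ is the projection of $b$ on a space of dimension $D_m$. This requires exponential tails for $\nu$, together with a symmetric $\nu$ or a constant $\xi$. For heavier tails she truncates the increments, and $\Delta$ becomes $\Delta^{1-\beta/2}\ln^2n$, where $\beta$ is the Blumenthal--Getoor index. She notes that the minimax rate is unknown.

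Since then, \citet{Mies} has studied pointwise estimation with symmetric jumps, and \citet{Dex} sup-norm estimation from a continuous record. \citet{NO} prove an oracle inequality for neural networks in any dimension, again with exponential tails and a remainder $\Delta$. Their estimator is minimax up to logarithms when $n\Delta^2\to0$. Weaker sampling conditions are known for parametric drifts \citep{GLM,AG}. In the non-parametric setting, the higher-order differences of \citet{St} reduce the bias, but they rely on smoothness of all the coefficients, and their variance grows almost exponentially with the order \citep{FZ}.

Our main result, Theorem \ref{main}, replaces the remainder $\Delta$ in \eqref{old} by the approximation error of $b$ at the scale $\sqrt{\Delta\ln(1/\Delta)}$, plus a term governed by the moments of $\nu$. It needs no symmetry, no exponential tail, no bound on the jump activity, and only Lipschitz continuity of $\sigma$ and $\xi$. Theorem \ref{rates} shows that this is optimal up to logarithms: the minimax risk $\mathcal R^*_\alpha$ over drifts of regularity $\alpha\ge1$ satisfies
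\[
T^{-\frac{2\alpha}{2\alpha+1}}+\Big(\frac{\Delta}{\ln n}\Big)^{\alpha}\lesssim\mathcal R^*_\alpha\lesssim T^{-\frac{2\alpha}{2\alpha+1}}+\Big(\Delta\ln\frac1\Delta\Big)^{\alpha}.
\]
For $\Delta=n^{-\gamma}$, the rate $T^{-2\alpha/(2\alpha+1)}$ is thus attained if $\gamma>2/(2\alpha+3)$ and cannot be attained if $\gamma<2/(2\alpha+3)$. This threshold tends to $0$ as $\alpha$ grows, whereas the threshold $2\alpha/(4\alpha+1)$ given by \eqref{old} tends to $1/2$.

The upper bound uses regularity in time instead of regularity in space. We differentiate the path numerically around time $k\Delta+\tau$, with $\tau\asymp\Delta\ln(1/\Delta)$, and use $X_{k\Delta}$ as an instrument. The error is then very small because a localised version of the semigroup is holomorphic. Instruments taken from the past are classical; \citet{RBD} use them for parametric diffusions, under the condition $T\Delta^2\to0$. Our weights are those of finite differences on a staggered grid \citep{Fo}. The lower bound adapts the way \citet{JR} hide Brownian variance in small jumps. We put the jumps on a lattice and move the ambiguity to the drift by a change of variable that commutes with them.

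Section \ref{s2} lists the assumptions. Section \ref{s3} treats ordinary increments, Section \ref{s4} the new estimator, and Section \ref{s5} the minimax rates. The proofs occupy Sections \ref{s6} and \ref{s7}.

\section{Assumptions}\label{s2}

\subsection{Assumptions on the model}

Fix $K\ge2$ and $p\ge2$.

\begin{hypo}
The functions $b$, $\sigma$, $\xi$ have Lipschitz constant at most $K$, and $|b(0)|\le K$.
\end{hypo}

\begin{hypo}
For all $x$, $\ 1/K\le\sigma(x)\le K$, $\ |\xi(x)|\le K$ and $xb(x)\le K-x^2/K$. Moreover $\int z^2\nu(dz)\le1$ and $\int|z|^p\nu(dz)\le K$.
\end{hypo}

\begin{hypo}
The observed process is stationary.
\end{hypo}

The standing assumptions of \citet{Sch} imply these with $p=4$ and some $K$. The constants $c$, $C$ and those implicit in $\lesssim$ depend only on $K$, $p$, the degree $r$ introduced below, and $\alpha$ where it appears. We write $P_t$ for the transition semigroup and $\E_x$ for the expectation given $X_0=x$.

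\begin{prop}\label{basic}
Assume A1 and A2.
\begin{enumerate}
\item For $t\le1$ and $p'\in\{2,p\}$, $\ \E_x\sup_{s\le t}|X_s-x|^{p'}\lesssim t+t^{p'}|x|^{p'}$.
\item There is a unique invariant probability $\varpi$. It satisfies $\int|x|^pd\varpi\lesssim1$ and $\|P_t(x,\cdot)-\varpi\|_{TV}\lesssim(1+x^2)e^{-ct}$.
\item $\varpi$ has a density, also written $\varpi$, with $\varpi\lesssim1$ on $\R$ and $\varpi\gtrsim1$ on $U=[-1,2)$. There is $c_0>0$ such that $\operatorname{ess\,sup}_I\varpi\lesssim\operatorname{ess\,inf}_I\varpi$ for every interval $I$ with $|I|(1+\sup_I|x|)\le c_0$.
\end{enumerate}
\end{prop}

\subsection{Assumptions on the approximation spaces}

Fix an integer $r\ge1$. A \emph{cell of level} $m\ge0$ is an interval $[j2^{-m},(j+1)2^{-m})$, $j\in\mathbb Z$. The space $S_m$ consists of the functions that vanish outside $A$ and are polynomials of degree at most $r$ on each cell of level $m$. Its dimension is $D_m=(r+1)2^m$. On each cell of level $m$ in $\R$, let $b_m$ be the $L^2(dx)$ projection of $b$ on these polynomials. The norm of $L^2(A)$ is $\|\cdot\|_A$.

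For $\alpha\ge1$, let $\mathcal C_\alpha$ be the set of $(b,\sigma,\xi,\nu)$ satisfying A1, A2 and the $B^\alpha_{2,\infty}$ condition
\[
\sup_{j\in\mathbb Z}\ \sup_{t>0}\ t^{-\alpha}\,\omega_{\lfloor\alpha\rfloor+1}(b,t)_{L^2(j,j+1)}\le K,
\]
where $\omega_k$ is the modulus of smoothness of order $k$. If $r\ge\lfloor\alpha\rfloor$, Jackson's inequality \citep[Chapter 12]{DL} gives, on $\mathcal C_\alpha$,
\begin{equation}\label{jackson}
\int_j^{j+1}(b-b_m)^2dx\lesssim2^{-2m\alpha}\qquad(j\in\mathbb Z,\ m\ge0).
\end{equation}

\section{Estimation of the drift}\label{s3}

Each of our two estimators involves an integer $N\ge1$ that does not depend on $n$. Given a constant $\kappa_1\ge1$, define $\tau$, $h$ and the integer $M$ by
\[
\tau=N\Delta,\qquad h=2^{-M}\in[\kappa_1\sqrt\tau,\,2\kappa_1\sqrt\tau).
\]
We adopt two conventions, justified in Remark \ref{conv}: $\Delta\ge1/T$, and the sample extends to time $(n+2N)\Delta$.

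We identify a function $f$ with the vector $(f(X_{k\Delta}))_{1\le k\le n}$. On $\R^n$ we use the scalar product $\langle u,v\rangle_n=n^{-1}\sum_ku_kv_k$ and its norm $\|\cdot\|_n$. The penalty is
\[
\pen(m)=\kappa(1+Q_n)\frac{D_m}T,\qquad Q_n=\frac1T\sum_{k=0}^{n+2N-1}(X_{(k+1)\Delta}-X_{k\Delta})^2 .
\]
The \emph{penalised estimator} associated with responses $y\in\R^n$ is obtained by minimising $\|y-t\|_n^2+\pen(m)$ over $m\le M$ and $t\in S_m$, and clipping the minimiser to $[-2K,2K]$.

\begin{thm}\label{plain}
Assume A1--A3 with $p=2$. Take $N=1$, and let $\hat b$ be the penalised estimator for $y_k=(X_{(k+1)\Delta}-X_{k\Delta})/\Delta$. There are $\kappa_1,\kappa,\Delta_0$, depending only on $(K,r)$, such that for $\Delta\le\Delta_0$,
\[
\E\|\hat b-b\|_A^2\lesssim\inf_{m\ge0}\Big(\|b-b_m\|_A^2+\frac{D_m}T\Big)+\Delta+\frac{\ln T}T .
\]
\end{thm}

Thus a second moment suffices for \eqref{old}, at the price of a logarithm in its last term.

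\section{Corrected estimator of the drift}\label{s4}

For an integer constant $\kappa_2\ge4$, put
\[
q=\lceil p\ln(1/\Delta)\rceil,\qquad N=\kappa_2q,\qquad R=\lceil\tau^{-1/6}\rceil,\qquad\ell=\frac{\ln^3T}{T},
\]
so that $\tau\asymp\Delta\ln(1/\Delta)$. Define
\[
Y_k=\sum_{j=1}^qw_j\frac{X_{(k+N+2j-1)\Delta}-X_{(k+N-2j+1)\Delta}}{2(2j-1)\Delta},\qquad
w_j=\prod_{\substack{1\le i\le q\\ i\ne j}}\frac{(2i-1)^2}{(2i-1)^2-(2j-1)^2}.
\]
Given $X_{k\Delta}$, the variables $Y_k$ and $b(X_{k\Delta+\tau})$ have nearly the same mean.

\begin{prop}\label{bias}
Assume A1 and A2, and let $\kappa_2$ exceed a constant depending on $K$. For small $\Delta$, the function $B(x)=\E_x[Y_0-b(X_\tau)]$ satisfies $\int_{-R}^RB^2d\varpi\lesssim\tau^{(p+4)/6}$.
\end{prop}

The cells of level $M$ in $[-R,R)$ are called \emph{fine}. A cell $I$ is \emph{active} if $\varpi_n(I):=\|\one_I\|_n^2\ge\ell$. Let $\check S$ be the space of functions that are polynomials of degree at most $r$ on each active fine cell and vanish elsewhere. Let $\theta$ be the cyclic shift of $\R^n$, $(\theta u)_k=u_{k+N}$ with indices modulo $n$. It is an isometry.

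The pilot estimator $\check b\in\check S$ solves the linear system
\begin{equation}\label{iv}
\langle Y-\theta\check b,\,t\rangle_n=0\qquad\text{for all }t\in\check S.
\end{equation}
We set $\check b=0$ if the system is singular. The \emph{corrected estimator} $\tilde b$ is the penalised estimator for the responses
\[
\tilde Y=Y-\theta\check b+\check b .
\]

\begin{thm}[Risk of the corrected estimator]\label{main}
Assume A1--A3. There are $\kappa_1,\kappa_2,\kappa,\Delta_0$, depending only on $(K,p,r)$, such that for $\Delta\le\Delta_0$,
\[
\E\|\tilde b-b\|_A^2\lesssim\inf_{m\ge0}\Big(\|b-b_m\|_A^2+\frac{D_m}T\Big)+\rho^2+\tau^{(p+4)/6}+\frac{\ln^3T}T,
\]
where $\rho^2=\int_U(b-b_M)^2dx+\tau\int_{-R}^R(b-b_M)^2d\varpi$.
\end{thm}

The bounds of Theorems \ref{plain} and \ref{main} also hold for the empirical norm on $A$, which is the loss used by \citet{Sch}. Since $b$ is Lipschitz, we always have $\rho^2\lesssim\tau$. On $\mathcal C_\alpha$ with $r\ge\lfloor\alpha\rfloor$, \eqref{jackson} gives $\rho^2\lesssim(1+\tau R)h^{2\alpha}\lesssim\tau^\alpha$. The values of $b$ far from $A$ enter $\rho$ because the process may jump there during the lag $\tau$.

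\begin{rem}\label{conv}
The conventions of Section \ref{s3} cost nothing. If $\Delta<4/T$, we first thin the sample to a step in $[4/T,8/T)$. All the remainders involving $\Delta$, $\tau$ or $\rho$ are then $O(\ln T/T)$. In every case we then set aside the last $2N$ observations, which changes $T$ by a factor of at most $2$.
\end{rem}

\section{Rates of convergence}\label{s5}

Let $\mathcal R_\alpha^*=\inf_{\bar b}\sup_{\mathcal C_\alpha}\E\|\bar b-b\|_A^2$, where $\bar b$ ranges over all estimators based on the stationary sample $X_0,\dots,X_{n\Delta}$.

\begin{thm}\label{rates}
Let $\alpha\ge1$, $\Delta\to0$ and $T\to\infty$. The following holds for large $n$.
\begin{enumerate}
\item If $p\ge6\alpha-4$ and $r\ge\lfloor\alpha\rfloor$, the estimator $\tilde b$, which does not use $\alpha$, satisfies
\[
\sup_{\mathcal C_\alpha}\E\|\tilde b-b\|_A^2\lesssim T^{-2\alpha/(2\alpha+1)}+(\Delta\ln(1/\Delta))^\alpha .
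\]
\item If $\Delta\ln n\to0$, then for every $p\ge2$,
\[
\mathcal R_\alpha^*\gtrsim T^{-2\alpha/(2\alpha+1)}+(\Delta/\ln n)^\alpha .
\]
This remains true if $\xi$ is required to be constant and $\nu$ to be finite, symmetric and supported in $[-1,1]$.
\end{enumerate}
\end{thm}

\begin{rem}
For $\Delta=n^{-\gamma}$, $\alpha>1$ and $v_T=T^{-2\alpha/(2\alpha+1)}$, the bounds are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
$\gamma$ & bound \eqref{old} & corrected estimator & lower bound\\ \hline
$0<\gamma<\frac2{2\alpha+3}$ & $\Delta$ & $(\Delta\ln n)^\alpha$ & $(\Delta/\ln n)^\alpha$\\ \hline
$\frac2{2\alpha+3}<\gamma<\frac{2\alpha}{4\alpha+1}$ & $\Delta$ & $v_T$ & $v_T$\\ \hline
$\frac{2\alpha}{4\alpha+1}\le\gamma<1$ & $v_T$ & $v_T$ & $v_T$\\ \hline
\end{tabular}
\end{center}
For $\alpha=1$, Theorem \ref{plain} is better than Theorem \ref{main} by a logarithm, and the lower bound shows that the power of $\Delta$ in \eqref{old} cannot be improved without extra smoothness.
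\end{rem}

\begin{rem}
We do not close the logarithmic gap in the first row, and we do not claim that the moment order $6\alpha-4$ is necessary. Unlike \eqref{old}, our rate uses the smoothness of $b$ outside $A$. The L\'evy measures in the lower bound depend on $n$, so the second term may be smaller on classes with uniformly bounded jump activity.
\end{rem}

\section{Proofs}\label{s6}

By stationarity, we may suppose that the process starts at an arbitrary negative time. Its filtration is $(\F_t)$. Throughout, $\Delta_0$ is chosen last, so that $\tau$ is small, $T\ge1/\Delta$ is large and $h\ge T^{-1/2}$. Sections \ref{sdes} and \ref{smart} apply to both choices of $N$, with $R,\ell,\check S,\theta$ defined as in Section \ref{s4}.

\subsection{Control of the design}\label{sdes}

\begin{lem}\label{dev}
Let $(\mathcal G_k)$ be a filtration and $s\ge1$ an integer. Let $g_k\in[0,1]$ be $\mathcal G_{k+s}$-measurable, and $\bar g_k=\E[g_k|\mathcal G_k]$. With probability at least $1-2e^{-x}$,
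\[
\tfrac12\sum_{k\le n}\bar g_k-sx\le\sum_{k\le n}g_k\le2\sum_{k\le n}\bar g_k+sx .
\]
\end{lem}

\begin{proof}
On $[0,1]$ we have $e^g\le1+2g$, so $\E[e^{g_k-2\bar g_k}|\mathcal G_k]\le1$. The product of these exponentials over a residue class modulo $s$ therefore has mean at most $1$. By H\"older's inequality, $\E\exp(s^{-1}\sum_k(g_k-2\bar g_k))\le1$, and Markov's inequality gives the upper bound. The lower bound follows in the same way from $e^{-g}\le1-g/2$.
\end{proof}

Let $\mathcal I$ consist of the fine cells and of the cells of level at most $M$ in $U$. It has $O(T)$ elements. On each cell $I$ of level $M$, put $\chi=(1-\operatorname{dist}(I,A))_+$. Then $\chi=1$ on $A$, $\chi=0$ outside $U$, and $|\chi(x)-\chi(y)|\le|x-y|+2h$. Products of vectors are taken coordinatewise.

\begin{lem}\label{design}
There is an event $\Omega_n$, with $\PP(\Omega_n^c)\lesssim T^{-2}$, on which the following holds for all $I\in\mathcal I$.
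\begin{enumerate}
\item[(a)] If $I\subset U$, then $I$ is active. If $I$ is inactive, then $\varpi(I)\le4\ell$. If $I$ is active, then $\varpi_n(I)\le4\varpi(I)$.
\item[(b)] If $I$ is active and $t$ is $\one_I$ times a polynomial of degree at most $r$, then
\[
\|t\|_n^2\ge c\,\varpi(I)\|t\|_\infty^2,\qquad\|\theta t-t\|_n^2\le C\frac{\sqrt\tau}{|I|}\|t\|_n^2,
\]
with $c,C$ independent of $\kappa_1$.
\item[(c)] If $I\subset U$ is fine, then $\|\one_I(\theta\chi-\chi)\|_n^2\lesssim h^2\varpi(I)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $g:\R^2\to[0,1]$, let $\mu(g)=\E g(X_0,X_\tau)$ and $\mu_n(g)=n^{-1}\sum_kg(X_{k\Delta},(\theta X)_k)$. Apply Lemma \ref{dev} to $g_k=g(X_{k\Delta},X_{k\Delta+\tau})$, with $s_0=\lceil C\ln T/\Delta\rceil$, $\mathcal G_k=\F_{(k-s_0)\Delta}$, $s=s_0+N$ and $x=3\ln T$. By Proposition \ref{basic}, $\E|\bar g_k-\mu(g)|\lesssim T^{-4}$. Hence the average of the $\bar g_k$ is within $1/T$ of $\mu(g)$, except with probability $O(T^{-3})$. The cyclic convention alters only $N$ terms, and $N/n\le1/T$. So, with probability $1-O(T^{-3})$,
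\begin{equation}\label{ratio}
\tfrac12\mu(g)-C\frac{\ln^2T}T\le\mu_n(g)\le2\mu(g)+C\frac{\ln^2T}T .
\end{equation}
For each $I\in\mathcal I$ we impose \eqref{ratio} for $\one_I(x)$, for the indicators of the $2r+1$ equal subintervals of $I$, and for
\[
g_I(x,y)=\one_I(x)\big(\one_{I^c}(y)+\one_I(y)|y-x|/|I|\big).
\]
Since $\ln^2T/T=o(\ell)$, and $\varpi(I)\gtrsim T^{-1/2}$ for $I\subset U$, (a) follows.

Let $I$ be active, so that $\varpi(I)\ge\ell/4$. As $hR\to0$, Proposition \ref{basic} shows that the density $\varpi$ is comparable to $\varpi(I)/|I|$ on $I$. Each of the $2r+1$ subintervals thus has empirical mass at least $c\,\varpi(I)$. Take $r+1$ of them that are pairwise non-adjacent. By Lagrange interpolation, $|t|\ge c\|t\|_\infty$ on the whole of at least one of them. This proves the first bound in (b).

The cyclic shift produces as many entrances into $I$ as exits from $I$. Moreover $|t'|\le C\|t\|_\infty/|I|$ on $I$. Hence $\|\theta t-t\|_n^2\le C\|t\|_\infty^2\mu_n(g_I)$. For $|x|\le R$ we have $\E_x(X_\tau-x)^2\le C\tau$, so
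\[
\mu(g_I)\le C\int_I\Big(1\wedge\frac{\tau}{\operatorname{dist}(x,I^c)^2}+\frac{\sqrt\tau}{|I|}\Big)\varpi(dx)\le C\frac{\sqrt\tau}{|I|}\varpi(I).
\]
The quantity $\sqrt\tau\,\varpi(I)/|I|$ is at least $\ell/(8\kappa_1)$ if $I$ is fine, and at least $cT^{-1/2}$ if $I\subset U$. It therefore absorbs the error in \eqref{ratio}, and (b) follows.

For (c), apply Lemma \ref{dev} to $g_k=\one_I(X_{k\Delta})(\chi(X_{k\Delta+\tau})-\chi(X_{k\Delta}))^2$, with $\mathcal G_k=\F_{k\Delta}$, $s=N$ and $x=3\ln T$. Here $\bar g_k\lesssim h^2\one_I(X_{k\Delta})$. The left side of (c) is thus at most $Ch^2\varpi_n(I)+4\tau\ln T/T\lesssim h^2\varpi(I)$. A union bound over $\mathcal I$ ends the proof.
\end{proof}

Each coordinate of $\theta t-t$ involves at most two cells. Summing over cells and fixing $\kappa_1$ large, we obtain on $\Omega_n$:
\begin{align}
&\|\theta t-t\|_n\le\tfrac12\|t\|_n,\ \text{ hence }\ \langle\theta t,t\rangle_n\ge\tfrac12\|t\|_n^2, &&t\in\check S,\label{coer}\\
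&\|\theta t-t\|_n^2\lesssim2^{m-M}\|t\|_n^2,\qquad\|t\|_A\lesssim\|t\|_n, &&t\in S_m,\ m\le M,\label{coarse}\\
&\|t\,(\theta\chi-\chi)\|_n\lesssim h\|t\|_n, &&t\in\check S,\ t=0\text{ off }U.\label{comm}
\end{align}
In particular, the system \eqref{iv} is non-singular on $\Omega_n$.

\subsection{The martingale term}\label{smart}

Let $\Pi_m$ and $\check\Pi$ be the orthogonal projections of $\R^n$ on $S_m$ and $\check S$. Let $\Pi_m^U$ be defined like $\Pi_m$, with $U$ in place of $A$. On $\Omega_n$, for $m\le M$, we have $\|\Pi_my\|_n\le\|\Pi^U_my\|_n\le\|\check\Pi y\|_n$.

For a cell $I$ with left endpoint $x_I$, put $\phi_I(x)=\one_I(x)\big((x-x_I)^j/|I|^j\big)_{0\le j\le r}$. By Lemma \ref{design}(b), on $\Omega_n$ the projection $\Pi_I$ on the polynomials of an active cell $I\in\mathcal I$ satisfies
\begin{equation}\label{proj}
\|\Pi_Iy\|_n^2\lesssim\frac1{\varpi(I)}\Big|\frac1n\sum_k\phi_I(X_{k\Delta})y_k\Big|^2 .
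\end{equation}
Let $\delta_k=X_{(k+1)\Delta}-X_{k\Delta}-\int_{k\Delta}^{(k+1)\Delta}b(X_s)ds$. These are martingale increments, with $\E[\delta_k^2|\F_{k\Delta}]\le2K^2\Delta$.

\begin{lem}\label{mart}
Let $Z_k=\Delta^{-1}\sum_{i=0}^{2N-1}a_i\delta_{k+i}$, where the $a_i$ are deterministic and $\sum|a_i|\le5$. Then $\E[\|\check\Pi Z\|_n^2\one_{\Omega_n}]\lesssim R/(hT)$. Moreover there is $\zeta_1\ge0$, with $\E\zeta_1\lesssim\ln T/T$, such that on $\Omega_n$,
\[
\|\Pi_m^UZ\|_n^2\le C(1+Q_n)2^m/T+\zeta_1\qquad(m\le M).
\]
\end{lem}

\begin{proof}
For fixed $i$ and $I$, $G^i_{I,k}=\sum_{l=1}^k\phi_I(X_{l\Delta})\delta_{l+i}$ is a martingale for $(\F_{(k+i+1)\Delta})_k$, and $\E|G_{I,n}^i|^2\lesssim T\varpi(I)$. By \eqref{proj} and convexity,
\[
\|\Pi_IZ\|_n^2\lesssim\frac1{T^2\varpi(I)}\sum_i|a_i|\,|G^i_{I,n}|^2 .
\]
Summing over the $2R/h$ fine cells proves the first claim.

Now let $I$ run over the cells of level $m$ in $U$, so that $\varpi(I)\asymp2^{-m}$. Let $\phi_{I,k}=\phi_I(X_{k\Delta})$ if at most $C_1n2^{-m}$ of $X_\Delta,\dots,X_{k\Delta}$ lie in $I$, and $\phi_{I,k}=0$ otherwise. Redefine $G^i_{I,k}$ with these vectors. For large $C_1$ this changes nothing on $\Omega_n$. Expanding the square gives
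\[
\sum_I|G^i_{I,n}|^2\le(r+1)\sum_k\delta_{k+i}^2+2H_{m,i},\qquad H_{m,i}=\sum_k\sum_I\big(G^i_{I,k-1}\cdot\phi_{I,k}\big)\delta_{k+i}.
\]
The terms of $H_{m,i}$ are martingale increments in $k$, and at most one cell contributes to each. By Doob's inequality,
\[
\E H_{m,i}^2\lesssim\Delta\,n2^{-m}\sum_I\E\max_k|G^i_{I,k}|^2\lesssim T^22^{-m}.
\]
We have $2H_{m,i}\le T+H_{m,i}^2/T$ and $\sum_k\delta_{k+i}^2\le2TQ_n+2\Delta\int_0^{2T}b^2(X_s)ds$. The second claim therefore holds with
\[
\zeta_1=C\frac{2^M\Delta}{T^2}\int_0^{2T}b^2(X_s)ds+C\sum_{m\le M}\frac{2^m}{T^3}\sum_i|a_i|H_{m,i}^2,
\]
whose mean is $O((M+1)/T)=O(\ln T/T)$.
\end{proof}

\subsection{Proof of Theorem \ref{plain}}

\begin{lem}\label{select}
Let $\zeta\ge0$. Suppose that on $\Omega_n$, $\|\Pi_m(y-b)\|_n^2\le C_2(1+Q_n)2^m/T+\zeta$ for all $m\le M$. If $\kappa=4C_2$, the penalised estimator $\bar b$ for $y$ satisfies
\[
\E\big[\|\bar b-b\|_A^2+\|\bar b-b\one_A\|_n^2\big]\lesssim\inf_{m\ge0}\Big(\|b-b_m\|_A^2+\frac{D_m}T\Big)+\|b-b_M\|_A^2+\E[\zeta\one_{\Omega_n}].
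\]
\end{lem}

\begin{proof}
Let $(\hat m,\hat t)$ be the minimiser, let $m\le M$, and put $g=\hat t-b_m\one_A\in S_{m\vee\hat m}$. By minimality,
\begin{align*}
\|g\|_n^2&\le2\langle y-b,g\rangle_n+2\langle b-b_m,g\rangle_n+\pen(m)-\pen(\hat m)\\
&\le\tfrac12\|g\|_n^2+4\|\Pi_{m\vee\hat m}(y-b)\|_n^2+4\|(b-b_m)\one_A\|_n^2+\pen(m)-\pen(\hat m).
\end{align*}
On $\Omega_n$, this and \eqref{coarse} give
\[
\|g\|_A^2\lesssim\|g\|_n^2\le8\|(b-b_m)\one_A\|_n^2+4\pen(m)+8\zeta .
\]
Take expectations, using $\varpi\lesssim1$ and $\E Q_n\lesssim1$. Clipping does not increase the error, and it bounds the contribution of $\Omega_n^c$ by $O(T^{-2})$. The levels $m>M$ are covered by the bound for $m=M$.
\end{proof}

For ordinary increments, $y_k-b(X_{k\Delta})$ is the sum of $\delta_k/\Delta$ and of $\Delta^{-1}\int_{k\Delta}^{(k+1)\Delta}(b(X_s)-b(X_{k\Delta}))ds$. The second term has mean square $O(\Delta)$ by Proposition \ref{basic}. Also $\|b-b_M\|_A^2\lesssim h^2\lesssim\Delta$. Lemmas \ref{mart} and \ref{select} give the theorem. \qed

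\subsection{Proof of Proposition \ref{bias}}

\paragraph{The weights.} Since $(2i-1)^2-(2j-1)^2=4(i-j)(i+j-1)$,
\[
\frac{w_{j+1}}{w_j}=-\frac{2j-1}{2j+1}\cdot\frac{q-j}{q+j},\qquad0<w_1\le\prod_{i\ge2}(1-i^{-2})^{-1}=2 .
\]
The numbers $c_j=w_j/(4j-2)$ thus alternate in sign and decrease in modulus, with $|c_j|\le(2j-1)^{-2}$. Write
\[
Y_k=\frac1\Delta\sum_{i=0}^{2N-1}a_i\big(X_{(k+i+1)\Delta}-X_{(k+i)\Delta}\big).
\]
Each non-zero $a_i$ is a tail $\sum_{l\ge j}c_l$, of modulus at most $|c_j|$, and each $j$ occurs at most four times. Hence $\sum|a_i|\le5$, whatever $q$. The $w_j$ are the Lagrange weights for evaluation at $0$ from the nodes $(2j-1)^2$, so $\sum a_i=\sum w_j=1$. With $Z$ as in Lemma \ref{mart}, we get
\begin{equation}\label{decomp}
Y_k-b(X_{k\Delta+\tau})=Z_k+d_k,\qquad d_k=\sum_i\frac{a_i}\Delta\int_{(k+i)\Delta}^{(k+i+1)\Delta}\big(b(X_s)-b(X_{k\Delta+\tau})\big)ds .
\end{equation}
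Thus $B(x)=\E_xd_0$, and $|d_0|\lesssim S:=\sup_{s\le2\tau}|X_s-X_0|$. For $|x|\le R$, Proposition \ref{basic} gives $\E_xS^2+\E_xS^p\lesssim\tau$.

\paragraph{Localisation.} Let $b^R$ equal $b$ on $[-2R,2R]$, vanish outside $[-3R,3R]$, and interpolate linearly in between. It is $3K$-Lipschitz, with $\|b^R\|_\infty\le3KR$. Let $X^R$, $P_t^R$, $d_0^R$, $S^R$ be the objects associated with this drift and the same noise. The first part of Proposition \ref{basic} does not use the condition on $xb(x)$, so it applies to $X^R$.

Started from $|x|\le R$, the two processes agree until they leave $[-2R,2R]$. So $\{S>R\}=\{S^R>R\}$, and $d_0=d_0^R$ off this event. Therefore
\begin{equation}\label{loc}
|B(x)-\E_xd_0^R|\lesssim R^{1-p}\,\E_x[S^p+(S^R)^p]\lesssim\tau R^{1-p}.
\end{equation}

\paragraph{Extrapolation.} The next lemma is proved in Section \ref{shol}.

\begin{lem}\label{holo}
There are $\vartheta\in(0,\pi/2)$ and $C$, depending only on $K$, with the following property. For $g\in C_c(\R)$, the map $t\mapsto P_t^Rg$ extends to a holomorphic $L^2(dx)$-valued function on $\{|\arg z|<\vartheta\}$, and $\|P_z^Rg\|_2\le e^{CR^2|z|}\|g\|_2$.
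\end{lem}

Take $\kappa_2>4/\sin\vartheta$. The disc $|z-\tau|\le4q\Delta$ then lies in this sector. The function
\[
H(\lambda)=\frac12\int_{-1}^1P^R_{\tau+t\Delta\sqrt\lambda}\,b^R\,dt
\]
is even in $\sqrt\lambda$, hence holomorphic near $\{|\lambda|\le16q^2\}$. On that disc $\|H\|_2\lesssim R^{3/2}$, because $R^2\tau\le1$. As a function of $x$, $\E_xd_0^R$ equals $\sum_jw_jH(\lambda_j)-H(0)$, where $\lambda_j=(2j-1)^2\le4q^2$. By the residue theorem,
\[
H(0)-\sum_jw_jH(\lambda_j)=\frac1{2\pi i}\oint_{|\lambda|=16q^2}\ \prod_{j=1}^q\frac{\lambda_j}{\lambda_j-\lambda}\ \frac{H(\lambda)}\lambda\,d\lambda .
\]
Each factor of the product has modulus at most $1/3$. The $L^2$ norm of this expression is therefore $O(3^{-q}R^{3/2})=O(\Delta^pR^{3/2})$. With \eqref{loc} and $\varpi\lesssim1$, we conclude that
\[
\int_{-R}^RB^2d\varpi\lesssim\tau^2R^{2-2p}+\Delta^{2p}R^3\lesssim\tau^{(p+4)/6}.\qquad\qed
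\]

\subsection{Proof of Theorem \ref{main}}

Put $e=Y-\theta b$ and $\epsilon_n=\rho^2+\tau^{(p+4)/6}+\ell$. All pathwise inequalities below hold on $\Omega_n$.

\paragraph{Step 1: the residual $e$.} By \eqref{decomp}, $e=Z+B+d'+o$, where
\[
d'_k=d_k-B(X_{k\Delta}),\qquad o_k=b(X_{k\Delta+\tau})-(\theta b)_k .
\]
We have $\|\check\Pi B\|_n\le\|B\one_{[-R,R]}\|_n$, which is controlled by Proposition \ref{bias}.

The vector $o$ has at most $N$ non-zero coordinates, each with bounded second moment. By \eqref{proj}, $\|\check\Pi o\|_n^2\lesssim\ell^{-1}(n^{-1}\sum|o_k|)^2$. The mean of this bound is $O(\tau^2/(\ell T^2))=O(1/T)$.

The variable $d'_k$ is $\F_{(k+2N)\Delta}$-measurable and centred given $\F_{k\Delta}$. Its conditional variance is $O(\tau)$ when $|X_{k\Delta}|\le R$. The vectors $\phi_I(X_{k\Delta})d'_k$ are thus orthogonal at distance $2N$ or more, and for each fine cell,
\[
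\E\Big|\frac1n\sum_k\phi_I(X_{k\Delta})d'_k\Big|^2\lesssim\frac{N\tau}n\varpi(I)=\frac{\tau^2}T\varpi(I).
\]
By \eqref{proj}, $\E[\|\check\Pi d'\|_n^2\one_{\Omega_n}]\lesssim\tau^2R/(hT)\lesssim1/T$.

Combine these bounds with Lemma \ref{mart}, noting that $\tau R/h\lesssim1$. We obtain a variable $\zeta_2\ge0$ with $\E[\zeta_2\one_{\Omega_n}]\lesssim\epsilon_n$ such that
\begin{equation}\label{noise}
\tau\|\check\Pi e\|_n^2\le\zeta_2,\qquad\|\Pi_m^Ue\|_n^2\le C(1+Q_n)2^m/T+\zeta_2\quad(m\le M).
\end{equation}

\paragraph{Step 2: error of the pilot.} Let $b^\circ\in\check S$ equal $b_M$ on the active fine cells. Put
\[
v=b-b^\circ,\qquad f=\check b-b^\circ\in\check S,\qquad u=\check b-b=f-v .
\]
By Lemma \ref{design}(a), $v=b-b_M$ on $U$, and every inactive fine cell has $\varpi(I)\le4\ell$. Using $|b(x)|\lesssim1+|x|$ and the moment of order $p$ of $\varpi$, we get
\begin{equation}\label{approx}
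\E\big[(\|v\one_U\|_n^2+\tau\|v\|_n^2)\one_{\Omega_n}\big]\lesssim\rho^2+\tau R^{2-p}+\tau R^3\ell/h\lesssim\epsilon_n .
\end{equation}
Equation \eqref{iv} reads $\langle\theta u,t\rangle_n=\langle e,t\rangle_n$ for $t\in\check S$. For $t=f$, \eqref{coer} gives $\frac12\|f\|_n^2\le\langle e+\theta v,f\rangle_n$, whence
\begin{equation}\label{glob}
\|u\|_n\le2\|\check\Pi e\|_n+3\|v\|_n .
\end{equation}
As $\chi$ is constant on fine cells, $\chi f$ and $\chi^2f$ belong to $\check S$ and vanish off $U$. The choice $t=\chi^2f$ gives
\[
\langle\theta(\chi f),\chi f\rangle_n=\langle\theta(\chi v),\chi f\rangle_n+\langle e,\chi^2f\rangle_n+\langle\theta u,(\theta\chi-\chi)\chi f\rangle_n .
\]
Apply \eqref{coer} on the left and \eqref{comm} to the last term. This yields
\begin{equation}\label{local}
\|\chi u\|_n\lesssim\|v\one_U\|_n+\|\Pi_M^Ue\|_n+h\|u\|_n .
\end{equation}

\paragraph{Step 3: the corrected responses.} We have $\tilde Y-b=e-(\theta u-u)$. Let $t\in S_m$, $m\le M$. Since $\chi t=t$ and $\theta$ is an isometry,
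\[
\langle t,\theta u-u\rangle_n=\langle t-\theta t,\theta(\chi u)\rangle_n-\langle t(\theta\chi-\chi),\theta u\rangle_n .
\]
By \eqref{coarse} and \eqref{comm}, $\|\Pi_m(\theta u-u)\|_n^2\lesssim2^{m-M}\|\chi u\|_n^2+h^2\|u\|_n^2$. Insert \eqref{glob} and \eqref{local}, and use $h^2\asymp\tau$:
\[
\|\Pi_m(\tilde Y-b)\|_n^2\lesssim\|\Pi_m^Ue\|_n^2+2^{m-M}\|\Pi_M^Ue\|_n^2+\tau\|\check\Pi e\|_n^2+\|v\one_U\|_n^2+\tau\|v\|_n^2 .
\]
By \eqref{noise} and \eqref{approx}, the right side is at most $C(1+Q_n)2^m/T+\zeta$, where $\zeta$ does not depend on $m$ and $\E[\zeta\one_{\Omega_n}]\lesssim\epsilon_n$. Lemma \ref{select} concludes, since $\|b-b_M\|_A^2\le\rho^2$. \qed

\subsection{Proof of Theorem \ref{rates}}

The upper bound follows from Theorem \ref{main}, Remark \ref{conv} and \eqref{jackson}, with $2^m\asymp T^{1/(2\alpha+1)}$.

For the lower bound we use drifts of the form
\begin{equation}\label{form}
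b(x)=-x+\ep\eta^\alpha G(x/\eta),\qquad\eta\le1,
\end{equation}
where $G$ and each of its derivatives are bounded uniformly in $n$. A difference of $b$ of order $k=\lfloor\alpha\rfloor+1$ and step $t$ is at most $C\ep\eta^\alpha(1\wedge t/\eta)^k\le C\ep t^\alpha$. The perturbation is bounded by $C\ep$ and is $C\ep$-Lipschitz. So these drifts are admissible in $\mathcal C_\alpha$ for a small fixed $\ep$.

\paragraph{Step 1: the classical term.} Take $\sigma=1$, $\xi=0$, $\nu=0$, $D=\lceil T^{1/(2\alpha+1)}\rceil$ and $\eta=1/D$. Let $G=\sum_{j=0}^{D-1}\omega_jG_*(\cdot-j)$, with $\omega\in\{0,1\}^D$ and a fixed non-zero $G_*\in C_c^\infty(0,1)$. The invariant density is proportional to $\exp(2\int_0^xb)$. By Girsanov's theorem, changing one $\omega_j$ gives stationary laws on $[0,T]$ whose Kullback divergence is $O(\ep+\ep^2TD^{-2\alpha-1})=O(\ep)$. The squared distance between the two drifts is of order $D^{-2\alpha-1}$. Assouad's lemma \citep[Theorem 2.12]{Ts} gives $\mathcal R_\alpha^*\gtrsim D^{-2\alpha}$.

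\paragraph{Step 2: two L\'evy processes.} From now on $\eta=\frac1{64}\sqrt{\Delta/\ln n}$. Let $\Lambda$ be the $2\pi$-periodic function equal to $(2|v|/\pi-1)_+$ on $[-\pi,\pi]$. Its mean is $1/4$. The triangle $\Lambda(\cdot+\pi)$ has non-negative Fourier coefficients, so the moduli of those of $\Lambda$ sum to $1$.

Convolve $\Lambda$ with the probability density on $[-\pi,\pi]$ proportional to $\cos^{2d}(v/2)$. The result is an even trigonometric polynomial $\Theta(v)=\sum_{|j|\le d}\beta_je^{ijv}$, with $\beta_0=1/4$ and $\sum|\beta_j|\le1$. Since $\Lambda=0$ on $[-\pi/2,\pi/2]$,
\[
0\le\Theta(v)\le8\Big(\frac{\cos(\pi/8)}{\cos(\pi/16)}\Big)^{2d}\le n^{-4}\qquad(|v|\le\pi/4)
\]
for $d=\lceil C\ln n\rceil$. Put $z_j=2\pi\eta j$ and
\[
s_0^2=1,\quad s_1^2=\frac54,\quad\nu_0=\sum_{j\ne0}\frac{(\beta_j)_-}{z_j^2}\delta_{z_j},\quad\nu_1=\sum_{j\ne0}\frac{(\beta_j)_+}{z_j^2}\delta_{z_j}.
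\]
These measures are finite and symmetric, with $\int z^2d\nu_i\le1$. They are supported in $[-1,1]$, because $\eta d\lesssim\sqrt{\Delta\ln n}\to0$. The exponents $\psi_i(u)=s_i^2u^2/2+\int(1-\cos uz)\nu_i(dz)$ satisfy $(\psi_1-\psi_0)''(u)=\Theta(2\pi\eta u)$. Hence $|\psi_1(u)-\psi_0(u)|\le n^{-4}u^2$ for $|u|\le1/(8\eta)$.

Let $L^i$ have L\'evy measure $\nu_i$, and let $dO^i_t=-O_t^idt+s_idW_t+dL^i_t$ with $O^i_0=0$. The innovations $(O^i_{(k+1)\Delta}-e^{-\Delta}O^i_{k\Delta})/\sqrt\Delta$ are i.i.d. and centred, with variance at most $3$. Their characteristic function is
\[
\varphi_i(v)=\exp\Big(-\int_0^\Delta\psi_i(ve^{-s}/\sqrt\Delta)\,ds\Big)\le e^{-v^2/16}.
\]
For $|v|\le8\sqrt{\ln n}$ we have $|\varphi_0-\varphi_1|\le n^{-4}v^2e^{-v^2/16}$. Thus $\|\varphi_0-\varphi_1\|_2\lesssim n^{-4}$. By Plancherel's identity and Chebyshev's inequality, the densities $f_i$ of the innovations satisfy
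\[
\|f_0-f_1\|_1\le\sqrt{2n}\,\|f_0-f_1\|_2+6n^{-2}\lesssim n^{-2}.
\]
The laws of $(O^i_{k\Delta})_{k\le2n}$, $i=0,1$, are therefore at total variation distance $O(1/n)$.

\paragraph{Step 3: transfer to the drift.} Let $\Psi(x)=x+\ep\eta^{\alpha+2}\sin(x/\eta)$. This diffeomorphism satisfies $\Psi(x+z_j)=\Psi(x)+z_j$ for every $j$. Fix $\phi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. Model $i$ has L\'evy measure $\nu_i$ and coefficients
\[
\xi=1,\qquad\sigma^{(i)}=\frac{s_i}{\Psi'},\qquad b^{(i)}(x)=-x+\phi(\eta x)\Big(x-\frac{\Psi(x)}{\Psi'(x)}-\frac{s_i^2\Psi''(x)}{2\Psi'(x)^3}\Big).
\]
With $a=\ep\eta^{\alpha+1}$, this drift is of the form \eqref{form} for
\[
G(y)=\phi(\eta^2y)\Big(\frac{\eta^2(y\cos y-\sin y)}{1+a\cos y}+\frac{s_i^2\sin y}{2(1+a\cos y)^3}\Big).
\]
Moreover $\sigma^{(i)}$ takes values in $[1/2,2]$ and is $C\ep$-Lipschitz. Both models thus belong to $\mathcal C_\alpha$, and $\|b^{(0)}-b^{(1)}\|_A^2\gtrsim\eta^{2\alpha}$.

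Let $X^i$ follow model $i$ from $X^i_0=0$. By It\^o's formula, $\Psi(X^i)=O^i$ up to and including the exit time of $X^i$ from $[-1/\eta,1/\eta]$. The generator of $O^i$ maps $\cosh z$ to a function at most $-z\sinh z+2\cosh z\le C$. By optional stopping, the exit occurs before time $2T$ with probability at most $(1+CT)/\cosh(1/(2\eta))$. This tends to $0$, as $1/(2\eta)\ge32\ln n$.

By Proposition \ref{basic}, the law of $(X^i_{T+k\Delta})_{0\le k\le n}$ is within $Ce^{-cT}$ of that of the stationary sample. Since $\Psi$ is the same in both models, Step 2 shows that the total variation distance between the two stationary samples tends to $0$. Le Cam's two-point bound \citep[Theorem 2.2]{Ts} gives $\mathcal R_\alpha^*\gtrsim\eta^{2\alpha}$. \qed

\section{Auxiliary proofs}\label{s7}

The generator of \eqref{sde} is $\LL f=\frac12\sigma^2f''+bf'+Jf$. By Taylor's formula,
\[
Jf(x)=\int\big[f(x+\xi(x)z)-f(x)-\xi(x)zf'(x)\big]\nu(dz)=\int f''(x+y)\Gamma(x,y)\,dy,
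\]
where $\Gamma(x,y)=\int(\operatorname{sgn}(y)\xi(x)z-|y|)_+\nu(dz)$. This kernel satisfies
\begin{equation}\label{kernel}
\begin{aligned}
0\le\Gamma(x,y)&\le\Gamma_0(|y|):=\int(K|z|-|y|)_+\nu(dz),&\quad\int_0^\infty\Gamma_0&\le K^2/2,\\
|\partial_x\Gamma(x,y)|&\le\Gamma_1(|y|):=K\int_{K|z|>|y|}|z|\,\nu(dz),&\int_0^\infty\Gamma_1&\le K^2.
\end{aligned}
\end{equation}
For $0\le g\in C_c(\R)$, put $F_g(x)=\int|x-y|g(y)dy$. Then $F_g''=2g$ and $|F_g'|\le\|g\|_1$, so
\begin{equation}\label{convex}
\LL F_g\ge K^{-2}g-|b|\,\|g\|_1 .
\end{equation}

\subsection{Proof of Lemma \ref{holo}}\label{shol}

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the complex space $L^2(dx)$, and $\LL^R$ is the generator with drift $b^R$. Define
\[
\mathcal Ag(x)=\int g(x+y)\Gamma(x,y)dy,\qquad\mathcal Bg(x)=\int g(x+y)\partial_x\Gamma(x,y)dy .
\]
By \eqref{kernel} and Young's inequality, both operators are bounded on $L^1$ and on $L^2$. For $f\in C_c^\infty$ we have $Jf=\mathcal Af''=(\mathcal Af')'-\mathcal Bf'$. Moreover
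\[
J|f|^2-2\re(\bar fJf)=\int|f(\cdot+\xi z)-f|^2\nu(dz)\ge0 .
\]
Integrating in $x$ gives $2\re\langle Jf,f\rangle\le-\int\mathcal B\big((|f|^2)'\big)dx\le C\|f\|\,\|f'\|$. An integration by parts and a density argument then yield
\begin{equation}\label{garding}
\re\langle\mathcal Af',f'\rangle\ge-C\|f\|\,\|f'\|\qquad(f\in H^1).
\end{equation}

The operator $\LL^R$ is bounded from $H^2$ to $L^2$, and for $f\in H^2$,
\[
-\langle\LL^Rf,f\rangle=\langle(\tfrac12\sigma^2+\mathcal A)f',f'\rangle+O(R\|f\|\,\|f'\|).
\]
Take $\omega=CR^2$ with $C$ large, and put $E(f)=\|f'\|^2+R^2\|f\|^2$. By \eqref{garding},
\begin{equation}\label{sector}
\re\langle(\omega-\LL^R)f,f\rangle\ge cE(f),\qquad|\langle(\omega-\LL^R)f,f\rangle|\le C'E(f),
\end{equation}
with constants depending only on $K$. Applying \eqref{garding} to $f'$ gives also
\[
\re\langle\LL^Rf,f''\rangle\ge c\|f''\|^2-CR\|f'\|\,\|f''\| .
\]
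Together these imply $\|f\|_{H^2}\le C_R\|(\omega-\LL^R)f\|$. The same estimates hold for $(1-s)\partial_x^2+s\LL^R$, uniformly in $s\in[0,1]$. By the method of continuity, $\omega-\LL^R:H^2\to L^2$ is bijective.

By \eqref{sector}, $\omega-\LL^R$ is thus m-sectorial, with numerical range in $\{|\arg z|\le\pi/2-\vartheta\}$ for some $\vartheta=\vartheta(K)>0$. For such an operator, $e^{-z(\omega-\LL^R)}$ is holomorphic and of norm at most $1$ on $\{|\arg z|<\vartheta\}$ \citep[Theorem IX.1.24]{Ka}.

It remains to identify $e^{t\LL^R}$ with $P^R_t$. Let $\mathcal U_\lambda=\int_0^\infty e^{-\lambda t}P_t^Rdt$, with $\lambda>\omega$. It\^o's formula and \eqref{convex} for $\LL^R$ give $\int_0^tP_s^Rg(x)ds\le C_R(1+t)\|g\|_1$. So the finite measure $\mathcal U_\lambda(x,\cdot)$ has a bounded density, and $g\mapsto\mathcal U_\lambda g(x)$ is continuous on $L^2$. Dynkin's identity $\mathcal U_\lambda(\lambda-\LL^R)f=f$ therefore extends from $C_c^\infty$ to $H^2$. Hence $\mathcal U_\lambda=(\lambda-\LL^R)^{-1}$. For $g,g'\in C_c$, the continuous functions $\langle P_t^Rg,g'\rangle$ and $\langle e^{t\LL^R}g,g'\rangle$ have the same Laplace transform, so they are equal. \qed

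\subsection{Proof of Proposition \ref{basic}}

\paragraph{Moments.} By the inequalities of Burkholder and Kunita \citep[Theorem 4.4.23]{Ap}, the supremum on $[0,t]$ of the martingale part of $X$ has moment of order $p'$ at most $C(t^{p'/2}+t)$. Gronwall's lemma gives the first assertion.

For $V_{p'}=(1+x^2)^{p'/2}$, Taylor's formula gives $JV_{p'}\lesssim(1+x^2)^{p'/2-1}$. With A2 this yields $\LL V_{p'}\le-cV_{p'}+C$. Therefore
\begin{equation}\label{lyap}
P_tV_{p'}\le e^{-ct}V_{p'}+C_3\qquad(t\ge0).
\end{equation}

\paragraph{Ergodicity.} We use the reflection coupling of \citet{LR}. Let $X$ start from $x$ and be driven by $(W,L)$. Let $X'$ start from $y\neq x$ and be driven by $(-W,L)$. Put $D=|X-X'|$, let $t_*$ be its first zero, and let the two processes move together after $t_*$.

In the Meyer--Tanaka formula for $D$ \citep[Section IV.7]{Pr}, the local time vanishes up to $t_*$. The correction due to a jump $z$ is at most $2D_-(K|z|-1)_+\le2K^2z^2D_-$. So before $t_*$, $D$ has drift at most $3K^2D$, and continuous quadratic variation rate at least $4/K^2$. The function $f(s)=\int_0^s\exp(-u-K^4u^2)du$ is concave and bounded by $1$. By It\^o's formula, $f(D)$ has drift at most $-2K^{-2}f'(D)$ before $t_*$. Hence
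\[
\E\int_0^{t_*}f'(D_s)\,ds\le K^2/2 .
\]
Put $\Sigma(x,y)=(V_2(x)+V_2(y))/(8C_3)$. If $\Sigma(x,y)\le1$, then \eqref{lyap} provides $C_4$ with $\PP(D_s>C_4)\le1/4$ for all $s$. Consequently $t f'(C_4)(\PP(t_*>t)-1/4)\le K^2/2$. We can thus fix $t_0$ such that $e^{-ct_0}\le1/2$, and $\PP(t_*>t_0)\le1/2$ whenever $\Sigma(x,y)\le1$.

Following \citet{HM}, consider the distance $\mathsf d=(1+\Sigma)\one_{x\ne y}$. Treating $\Sigma\le1$ and $\Sigma>1$ separately, we find
\[
\E\,\mathsf d(X_{t_0},X'_{t_0})\le\PP(t_*>t_0)+\tfrac12\Sigma(x,y)+\tfrac14\le\tfrac78\,\mathsf d(x,y).
\]
So $P_{t_0}$ is a strict contraction for the corresponding weighted total variation distance. This gives the existence and uniqueness of $\varpi$ and the exponential convergence. The moment of order $p$ follows from \eqref{lyap}.

\paragraph{Upper bounds for the density.} Stationarity gives $\int\LL f\,d\varpi=0$ for $f\in C^2$ with bounded $f'$ and $f''$. By \eqref{convex}, $\int g\,d\varpi\lesssim\|g\|_1$, so $\varpi$ has a bounded density.

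Let $|I|(1+\sup_I|x|)\le1$, and let $3I$ be the concentric interval of triple length. Let $g\ge0$ be continuous and supported in $I$. Take a smooth cut-off $\phi\ge0$, equal to $1$ on $I$ and supported in $3I$, with $|\phi^{(j)}|\lesssim|I|^{-j}$ for $j\le2$. The function $f=\phi F_g$ is non-negative, so $\LL f\ge0$ outside $3I$. Everywhere, $f''\ge2g-C\|g\|_1/|I|$ and $|f'|\lesssim\|g\|_1$. On $3I$ we have $|b|\lesssim1/|I|$. Thus $\LL f\ge K^{-2}g-C\|g\|_1|I|^{-1}\one_{3I}$, and
\begin{equation}\label{up}
\operatorname{ess\,sup}_I\varpi\lesssim\varpi(3I)/|I| .
\end{equation}

\paragraph{Lower bounds for the density.} Let $a\in\R$, $\lambda\ge C_5(1+|a|)$ and $0<\ep<1/\lambda$. Let $g$ be the symmetric triangular probability density on $[a-\ep/2,a+\ep/2]$, and put $F=F_g>0$. By A1 and A2, $bF'\le C(1+|a|)$ everywhere. As $g\le2/\ep$, also $\LL F\le C/\ep$ everywhere. For $|x-a|\ge\ep$ we have $F(x)=|x-a|$ and $JF(x)\le2\Gamma_0(|x-a|/2)$.

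Let $\Phi$ be a convex decreasing function on $(0,\infty)$ with
\[
\Phi'(s)=-\exp\Big(-\lambda s-4K^2\int_0^s\Gamma_0(u/2)\,du\Big).
\]
By \eqref{kernel}, $|\Phi'(s)|\asymp e^{-\lambda s}$. Convexity gives
\[
\LL(\Phi\circ F)\ge\Phi'(F)\,\LL F+\tfrac12\sigma^2\Phi''(F)(F')^2 .
\]
For $|x-a|<\ep$, the right side is at least $-C/\ep$. For $|x-a|\ge\ep$, the term in $\Gamma_0$ coming from $\Phi''$ dominates the one coming from $JF$. The right side is then at least $c\lambda e^{-\lambda|x-a|}$, provided $C_5$ is large. Integrate against $\varpi$ and let $\ep\to0$. At every Lebesgue point $a$,
\[
\varpi(a)\gtrsim\lambda\int e^{-\lambda|x-a|}\varpi(dx).
\]
With $\lambda=3C_5$ and the bound on the second moment, this gives $\varpi\gtrsim1$ on $U$. With $\lambda=1/|I|$ and $c_0=1/C_5$, it gives $\operatorname{ess\,inf}_I\varpi\gtrsim\varpi(3I)/|I|$. Together with \eqref{up}, this ends the proof. \qed

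\end{document}
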